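\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal D}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\mathbf I}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Selection Consistency of Bayesian Environment Invariant Regression:
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

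\maketitle

\begin{abstract}
Bayesian environment invariant regression selects the predictors that enter a response mechanism shared by several environments.
The main theorem of Zhang, Shen and Zhang asserts that its working posterior concentrates on the true invariant set outside an event of probability exponentially small in the sample size $N$.
We show by an example with two predictors that the theorem is false as printed, and we give a short proof of its conclusion in every case where that conclusion is true.
The setting is the centered Gaussian linear model with known noise variances bounded away from zero and infinity.
Under the original assumptions, with the design conditions read at the population level, the conclusion holds if and only if certain explicit score gaps are eventually bounded below by a positive constant.
Bessel's inequality verifies this criterion when the signals are bounded away from zero and the dependence omitted by the working model is small relative to the invariant signal.
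Under the same smallness condition, with the total invariant signal bounded away from zero, individual signals may be as weak as a large multiple of $\sqrt{\log N/N}$.
The exceptional probability is then polynomially small, and it cannot be exponentially small in $N$.
\end{abstract}

\section{Introduction}

When data come from several environments, a predictor may be correlated with the response because it helps to generate the response or because it reacts to it.
\citet{zhang2026} separate these two roles by Bayesian environment invariant regression (\texttt{BEIR}).
Each predictor receives either one coefficient in a shared regression for the response, or its own regression on the response in each environment.
The fitted model is deliberately misspecified, since it omits any direct dependence of the second kind of predictor on the first.
Their main result \citep[Theorem~2]{zhang2026} asserts that, under four assumptions, the posterior probability of the true invariant set $I_0$ nevertheless satisfies
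\begin{equation}
\label{eq:claim}
\Pi(I_0\mid\D)\ge\frac{1}{1+c_1N^{-c_2}}
\quad\text{with probability at least }1-c_3e^{-c_4N},
\end{equation}
where $N$ is the total sample size and $c_1,\ldots,c_4$ are positive constants.

A simple example shows what the misspecification can do.
Let $y=\beta x_1+\varepsilon$, and let a second predictor record the part of the response that $x_1$ leaves unexplained: $x_2=\alpha(y-\beta x_1)+\xi$.
Take $x_1,\varepsilon,\xi$ independent and standard normal.
Regressing $x_2$ on $y$ lowers the total residual variance by $\alpha^2/(1+\beta^2)$.
Adding $x_2$ to the regression for $y$ lowers it by $\alpha^2/(1+\alpha^2)$.
If $0<|\alpha|<|\beta|$, the wrong role fits better.
A version of this example with two environments meets all four assumptions, so the theorem cannot be proved as printed.
Our aim is to find exactly when Eq.\eqref{eq:claim} holds and to prove it there by a short argument.

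\subsection{Related work}

Invariance across environments was proposed as a selection principle by \citet{peters2016}, who test candidate sets one at a time.
\citet{fan2024} enforce it through a penalty.
\citet{wu2025} place a prior on the invariant set and prove posterior consistency for a likelihood different from that of \texttt{BEIR}.

The work closest to our argument concerns linear structural equation models with known or equal noise variances \citep{peters2014}.
\citet[Theorem~7]{loh2014} show that the true coefficients uniquely minimize a variance-weighted least squares score, and they derive consistency from a gap in this score.
We use their score and their notion of a gap.
\citet{lungu2025} expand posterior odds in terms of the same score and obtain exponential concentration when the true graph is maximal; see also \citet{chaudhuri2025}.
In these results the true graph is among the candidates.
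For \texttt{BEIR} it usually is not, and the sign of the gap has to be determined.

The remaining tools are classical.
The expansion of the marginal likelihood follows \citet{schwarz1978}, and the principle that a misspecified posterior selects the best-fitting candidate goes back to \citet{berk1966}.
Summing posterior odds by the number of altered coordinates is standard in Bayesian variable selection \citep{narisetty2014}.
Our converse uses the change of measure behind large deviation lower bounds \citep{dembo1998}.
The main text of \citet{zhang2026} contains no proof of Eq.\eqref{eq:claim}, and we have not had access to its supplementary materials, so we make no line-by-line comparison with the original argument.

\subsection{Our approach: a population score gap}

To each candidate set $I$ we attach a number $\Delta_I$, the amount by which its population score exceeds that of $I_0$.
The proof then has two steps.
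First, the log posterior odds of $I$ against $I_0$ equal $-N/2$ times the sample version of $\Delta_I$, up to logarithmic terms.
Positive gaps and one concentration inequality therefore give Eq.\eqref{eq:claim}.
Second, under an explicit bound on the omitted dependence, Bessel's inequality bounds every $\Delta_I$ from below.
Neither step distinguishes among underfitted, overfitted and non-nested candidates, and neither uses heterogeneity of the environments.

These two steps occupy Sections~\ref{sec:S1} and~\ref{sec:S2}.
They prove Eq.\eqref{eq:claim} verbatim for every fixed model in which the constant $C_\zeta$ of the original assumptions exceeds an explicit threshold depending on the invariant signal.
The other proofs treat vanishing signals and show that the restrictions are needed.

\subsection{Organization}

Section~\ref{sec:setup} describes the model and defines the gap.
Section~\ref{sec:theory} states the assumptions, the counterexample and the guarantees.
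Section~\ref{sec:discussion} discusses their scope.
All proofs are in the supplementary materials that follow it.

\section{Problem Setup}
\label{sec:setup}

\subsection{True model and working posterior}

The data $\D$ consist of $n^{(e)}$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$ from each environment $e\in[E]$.
Put $N=\sum_en^{(e)}$ and $w_e=n^{(e)}/N$.
In environment $e$,
\begin{equation}
\label{eq:true}
x_j=\xi_j\ \ (j\in I_0),\qquad
y=x^T\beta+\varepsilon,\qquad
x_j=\alpha_j^{(e)}y+x_{I_0}^T\zeta_j^{(e)}+\xi_j\ \ (j\notin I_0),
\end{equation}
where $\beta\in\mathbb R^p$ has support $I_0$, and the noises $\varepsilon\sim N(0,\sigma_y^2)$ and $\xi_j\sim N(0,s_{j,e}^2)$ are independent.

The working model for a candidate $I\subseteq[p]$ is Eq.\eqref{eq:true} with $I$ in place of $I_0$ and every $\zeta_j^{(e)}$ equal to zero.
The prior includes each index in $I$ independently with probability $\gamma$.
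Given $I$, the coefficients are independent, with $\beta_j\sim N(0,\sigma_y^2\tau^2)$ for $j\in I$ and $\alpha_j^{(e)}\sim N(0,s_{j,e}^2\eta^2)$ for $j\notin I$.
We write $\Pi(\cdot\mid\D)$ for the resulting posterior.
From now on $\beta,\alpha,\zeta$ denote the true values.

As in the theory of \citet{zhang2026}, there are no intercepts and the noise variances are known.
We take the variances to lie in a fixed compact subset of $(0,\infty)$.
The dimension $p$, the set $I_0$ and the coefficients may vary with $N$.
Dividing $y$ by $\sigma_y$ multiplies $\eta$ by $\sigma_y$ and otherwise changes only constants, so we set $\sigma_y=1$.

\subsection{Score gap and signal strength}

Let $\Sigma^{(e)}$ be the covariance matrix of $(x,y)$ in environment $e$, and set
\begin{equation*}
r_I=\min_{b:\,\operatorname{supp}(b)\subseteq I}\ \sum_ew_e\,\mathbb E^{(e)}(y-x^Tb)^2,
\qquad
g_j=\sum_ew_e\frac{(\Sigma^{(e)}_{jy})^2}{s_{j,e}^2\,\Sigma^{(e)}_{yy}}.
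\end{equation*}
Thus $r_I$ is the residual variance of the shared regression on $x_I$, and $g_j$ is the standardized variance of $x_j$ explained by its regressions on $y$.

\begin{definition}[Score gap]
For $I\subseteq[p]$, write $A=I_0\setminus I$ and $B=I\setminus I_0$. The score gap of $I$ is
\begin{equation*}
\Delta_I=r_I-r_{I_0}+\sum_{j\in B}g_j-\sum_{j\in A}g_j.
\end{equation*}
\end{definition}

We define the signal $m_j\ge0$ of predictor $j$ by $m_j^2=\beta_j^2$ for $j\in I_0$ and $m_j^2=\sum_e(\alpha_j^{(e)})^2/s_{j,e}^2$ for $j\notin I_0$.
Let
\begin{equation*}
m=\min_jm_j,\qquad M_I=\sum_{j\in I\sd I_0}m_j^2,\qquad H_e=\Var^{(e)}(x^T\beta),
\end{equation*}
where $I\sd I_0=A\cup B$.
Norms are Euclidean for vectors and, unless stated otherwise, spectral for matrices.

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{The original assumptions and a counterexample}

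We keep the numbering of \citet{zhang2026}.
The constants below are positive and do not depend on $N$, and the conditions are required for all large $N$.

\begin{assumption}
\label{a1}
For every $e$, (i) $w_e\ge C_N$ and (ii) $H_e\le C_1$.
\end{assumption}

\begin{assumption}
\label{a2}
For every $e$, the eigenvalues of $\Cov^{(e)}(x)$ lie in $[\lambda_l,\lambda_u]$.
\end{assumption}

Assumptions~\ref{a1}(ii) and~\ref{a2} were originally written for sample Gram matrices, where a Gaussian design can satisfy them only with high probability.
In that sense the two forms are equivalent, up to a factor of two in the constants.
The population form gives the sample form by Eq.\eqref{eq:omega} below.
Conversely, if a population bound fails by a factor of two in some direction, the sample bound fails in that direction with probability tending to one.

\begin{assumption}
\label{a3}
$\tau^2N\asymp N^{C_\tau}$ and $\eta^2N\asymp N^{C_\eta}$ with $C_\tau,C_\eta\ge1$, and $\gamma/(1-\gamma)=C_\gamma$.
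\end{assumption}

\begin{assumption}
\label{a4}
(i) $m_j^2\ge C_\beta\log N/N$ for $j\in I_0$;
(ii) $m_j^2\ge C_\alpha\log N/N$ for $j\notin I_0$;
(iii) $\|\beta\|_\infty\le C_u$;
(iv) $(\alpha_j^{(e)})^2\ge C_\zeta\|\zeta_j^{(e)}\|^2$ for $j\notin I_0$ and every $e$.
\end{assumption}

Constants such as $C_\beta$, $C_\alpha$ and $C_\zeta$ are often tacitly taken to be large.
No choice made independently of the model is enough here.

\begin{proposition}[Failure under the original assumptions]
\label{prop:counter}
Fix any $C_\beta,C_\alpha,C_\zeta>0$ and any hyperparameters satisfying Assumption~\ref{a3}.
There is a model with $p=E=2$, $n^{(1)}=n^{(2)}$ and parameters independent of $N$ such that:
\begin{enumerate}
\item[(a)] Assumptions~\ref{a1}--\ref{a4} hold, with $C_N=\lambda_l=1/2$, $C_1=\lambda_u=3$ and $C_u=1$;
\item[(b)] $I_0$ is the only set $I$ for which the law of $y$ given $x_I$ is the same in both environments;
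\item[(c)] for some $c>0$ and all large $N$, $\Pi(I_0\mid\D)\le e^{-cN}$ with probability at least $1-e^{-cN}$.
\end{enumerate}
\end{proposition}

In this example the invariant set is identifiable and the signals are fixed.
The failure comes from the misspecification of the working model.

\subsection{Posterior behavior of \texttt{BEIR}}

The next result describes all cases in which the original conclusion is valid.

\begin{theorem}[Exact criterion]
\label{thm:exact}
Under Assumptions~\ref{a1}--\ref{a4}, Eq.\eqref{eq:claim} holds for some constants $c_1,\ldots,c_4>0$ if and only if
\begin{equation}
\label{eq:criterion}
\liminf_{N\to\infty}\ \min_{I\ne I_0}\Delta_I>0.
\end{equation}
In that case $m$ is bounded away from zero, $p$ is bounded, and $N^{-c_2}$ may be replaced by $e^{-c_2N}$.
\end{theorem}

To verify Eq.\eqref{eq:criterion} from the coefficients, we add one condition.

\begin{assumption}
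\label{a5}
(i) $\|\beta\|\ge C_b$;
(ii) $\Var^{(e)}(x_{I_0}^T\zeta_j^{(e)})\le\frac1{25}(\alpha_j^{(e)})^2H_e$ for $j\notin I_0$ and every $e$.
\end{assumption}

Assumption~\ref{a5}(i) concerns only the total invariant signal, and it holds for any fixed $\beta\ne0$.
Assumption~\ref{a5}(ii) says that the direct effect of $x_{I_0}$ on $x_j$ is at most one fifth, in standard deviation, of its effect through $y$.
Given part (i) and Assumption~\ref{a2}, it follows from the original Assumption~\ref{a4}(iv) as soon as
\begin{equation}
\label{eq:threshold}
C_\zeta\ge\frac{25\lambda_u}{\lambda_lC_b^2}.
\end{equation}

\begin{proposition}[Lower bound on the gap]
\label{prop:gap}
Under Assumption~\ref{a5}(ii), every $I\subseteq[p]$ satisfies
\begin{equation*}
\Delta_I\ge\sum_e\frac{w_eH_e}{20(1+H_e)^2}
\Big(\sum_{j\in A}\beta_j^2s_{j,e}^2+\sum_{j\in B}\frac{(\alpha_j^{(e)})^2}{s_{j,e}^2}\Big).
\end{equation*}
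In particular, under Assumptions~\ref{a1}, \ref{a2} and~\ref{a5}, $\Delta_I\ge c_0M_I$ for a constant $c_0>0$.
\end{proposition}

Each misclassified predictor thus costs a fixed fraction of its squared signal.
This gives the corrected theorem.

\begin{theorem}[Invariant model selection consistency]
\label{thm:main}
Suppose that Assumptions~\ref{a1}--\ref{a5} hold.
\begin{enumerate}
\item[(i)] If $m$ is bounded away from zero, then Eq.\eqref{eq:claim} holds.
\item[(ii)] There are constants $K,c>0$, not depending on $C_\beta$ or $C_\alpha$, such that if $C_\beta,C_\alpha\ge K$, then for all large $N$,
\begin{equation*}
\Pi(I_0\mid\D)\ge\frac1{1+e^{-cNm^2}}\ge\frac1{1+N^{-cK}}
\end{equation*}
with probability at least $1-e^{-cNm^2}\ge1-N^{-cK}$.
\end{enumerate}
\end{theorem}

Part (i) covers every fixed model with $I_0\ne\emptyset$ that satisfies the original assumptions and Eq.\eqref{eq:threshold} with $C_b=\|\beta\|$.
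When $I_0=\emptyset$ it holds without Assumption~\ref{a5}; see Remark~\ref{rem:empty}.
Part (ii) reaches the signal level of Assumption~\ref{a4} and allows $p$ to grow.
Its probability bound is weaker than the one in Eq.\eqref{eq:claim} when $m\to0$, and by Theorem~\ref{thm:exact} the stronger bound is then false.

\section{Discussion}
\label{sec:discussion}

With known noise variances, selection by \texttt{BEIR} is governed by a least squares gap.
The original assumptions compare the omitted dependence with the noise in the response, which leaves the sign of the gap undetermined.
Comparing it with the signal in the response makes the gap positive.
Neither half of Assumption~\ref{a5} can simply be dropped from Theorem~\ref{thm:main}(ii), by Proposition~\ref{prop:counter} and Remark~\ref{rem:weak}.

Some questions remain.
We have not optimized the constant $1/25$, although the counterexample shows that it cannot be raised to $1$.
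Theorem~\ref{thm:exact} characterizes Eq.\eqref{eq:claim}, but not the weaker property that $\Pi(I_0\mid\D)\to1$ in probability.
Finally, the implemented version of \texttt{BEIR} places priors on the variances.
Like the theorem they correct, our results concern known variances only.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line.
They depend only on the bounds for the noise variances and on the constants in the assumptions other than $C_\beta$ and $C_\alpha$.
Let $\hat\Sigma^{(e)}$ be the sample second moment matrix of $(x,y)$ in environment $e$.
The quantities $\hat r_I,\hat g_j,\hat\Delta_I$ are obtained by using $\hat\Sigma^{(e)}$ in place of $\Sigma^{(e)}$.

\section{Sufficiency in Theorem~\ref{thm:exact}}
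\label{sec:S1}

Assumptions~\ref{a1} and~\ref{a2} bound $E$ and $\|\beta\|$.
Since $\alpha^{(e)}=\Cov^{(e)}(x_{I_0^c},\varepsilon)$, we have $\|\alpha^{(e)}\|^2\le\lambda_u$, and then $\sum_j\|\zeta_j^{(e)}\|^2\le C$ by Assumption~\ref{a4}(iv).
The linear map from the noises to $(x,y)$ and its inverse are therefore bounded, so the eigenvalues of $\Sigma^{(e)}$ lie in $[c,C]$.
These bounds, Eq.\eqref{eq:true} and Assumption~\ref{a4} also give
\begin{equation}
\label{eq:basic}
pm^2\le\sum_jm_j^2\le C,\qquad p=o(N),\qquad|\Sigma^{(e)}_{jy}|\le Cm_j.
\end{equation}

We quote one result \citep[Corollary~5.35]{vershynin2012}: the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
Take $t=\delta\sqrt n/6$.
For $n$ samples from $N(0,\Sigma)$ in $\mathbb R^d$, this yields
\begin{equation}
\label{eq:conc}
\mathbb P\big(\|\hat\Sigma-\Sigma\|>\delta\|\Sigma\|\big)\le2e^{-n\delta^2/72}
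\qquad\text{if }0<\delta\le1\text{ and }36d\le n\delta^2.
\end{equation}
Hence, for each fixed small $\delta>0$,
\begin{equation}
\label{eq:omega}
\Omega_\delta=\Big\{\max_e\|\hat\Sigma^{(e)}-\Sigma^{(e)}\|\le\delta\Big\}
\quad\text{satisfies}\quad
\mathbb P(\Omega_\delta)\ge1-Ce^{-c\delta^2N}.
\end{equation}

\begin{lemma}[Posterior odds]
\label{lem:odds}
Suppose that Assumptions~\ref{a1}(i) and~\ref{a3} hold and that the eigenvalues of every $\Sigma^{(e)}$ lie in $[c,C]$.
If $\delta$ is small enough, then on $\Omega_\delta$, for all $I\ne I_0$,
\begin{equation*}
\Big|\log\frac{\Pi(I\mid\D)}{\Pi(I_0\mid\D)}+\frac N2\hat\Delta_I\Big|\le C|I\sd I_0|\log N,
\qquad
|\hat\Delta_I-\Delta_I|\le C\delta.
\end{equation*}
\end{lemma}

\begin{proof}
On $\Omega_\delta$ the eigenvalues of $\hat\Sigma^{(e)}$ are also bounded above and below.
Hence the minimizers defining $r_I$ and $\hat r_I$, and the vectors $(\hat\Sigma^{(e)}_{jy})_{j\in[p]}$, have bounded norm.

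If $u\mid\theta\sim N(Z\theta,s^2\Id_n)$ and $\theta\sim N(0,s^2t^2\Id)$, the marginal density of $u$ is
\begin{equation*}
(2\pi s^2)^{-n/2}\det(\Id+t^2ZZ^T)^{-1/2}
\exp\Big\{-\frac1{2s^2}\min_\theta\big(\|u-Z\theta\|^2+t^{-2}\|\theta\|^2\big)\Big\}.
\end{equation*}
The marginal likelihood of $I$ is a product of such factors: one for the pooled response, and one for each predictor in each environment, with no regressor when $j\in I$.
Dropping the terms $t^{-2}\|\theta\|^2$ changes the total exponent by at most their total contribution at the least squares solutions.
This is at most $C$, because $\tau^{-2}$ and $\eta^{-2}$ are bounded.
The exponent that remains is $-\frac N2(\hat r_I-\sum_{j\notin I}\hat g_j)$ plus a term free of $I$.
Adding a column $z$ to $Z$ multiplies the determinant by a factor in $[1,1+t^2\|z\|^2]$.
So moving one index into or out of $I$ changes the log determinants and the log prior by at most $C\log N$.
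This proves the first bound.

Evaluating each of the objectives for $r_I$ and $\hat r_I$ at the minimizer of the other gives $|\hat r_I-r_I|\le C\delta$, and likewise for $I_0$.
For any set $J$, the vector $(\Sigma_{jy}^{(e)}/s_{j,e})_{j\in J}$ is bounded and lies within $C\delta$ of its sample version, so $|\sum_{j\in J}(\hat g_j-g_j)|\le C\delta$.
This proves the second bound.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:exact}]
Suppose that $\Delta_I\ge\Delta_*>0$ for all $I\ne I_0$ and all large $N$.
For $j\in I_0$ we have $\Delta_{I_0\setminus\{j\}}\le r_{I_0\setminus\{j\}}-r_{I_0}\le Cm_j^2$.
For $j\notin I_0$ we have $\Delta_{I_0\cup\{j\}}\le g_j\le Cm_j^2$.
Thus $m^2\ge c\Delta_*$, and $p$ is bounded by Eq.\eqref{eq:basic}.
Choose $\delta$ so that $\hat\Delta_I\ge\Delta_*/2$ on $\Omega_\delta$ for all $I\ne I_0$.
On this event, Lemma~\ref{lem:odds} gives
\begin{equation*}
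\frac1{\Pi(I_0\mid\D)}=1+\sum_{I\ne I_0}\frac{\Pi(I\mid\D)}{\Pi(I_0\mid\D)}
\le1+2^pN^{Cp}e^{-N\Delta_*/4}\le1+e^{-N\Delta_*/8}.
\end{equation*}
Now apply Eq.\eqref{eq:omega}.
Finitely many small values of $N$ are absorbed by enlarging $c_3$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:gap} and Theorem~\ref{thm:main}(i)}
\label{sec:S2}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Fix an environment and drop its index. Put
\begin{equation*}
v=\Var(y)=1+H,\qquad h=\sum_{j\in A}\beta_j^2s_j^2\le H,\qquad z=\varepsilon+x_A^T\beta_A,
\end{equation*}
so that $\Var(z)=1+h$.
Let $b$ be supported on $I$.
For $j\in B$, write $t_j=b_js_j$ and $u_j=\Cov(x_j,z)/\{s_j(1+h)\}$.
The residual $y-x^Tb$ has covariance $(1+h)(1-t^Tu)$ with $z$, and covariance $-t_j$ with $\xi_j/s_j$ for $j\in B$.
These variables are orthogonal.
Bessel's inequality, followed by completing the two squares, gives for every real $\lambda$
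\begin{equation*}
\mathbb E(y-x^Tb)^2\ge(1+h)(1-t^Tu)^2+\|t\|^2
\ge2\lambda-\frac{\lambda^2}{1+h}-\lambda^2\|u\|^2.
\end{equation*}
The right side does not depend on $b$.
Since $r_{I_0}=1$ and $\Cov(x_j,y)=\beta_js_j^2$ for $j\in A$, it follows that $\Delta_I\ge\sum_ew_e(T_1^{(e)}+T_2^{(e)})$, where
\begin{equation}
\label{eq:T}
T_1=2\lambda-\frac{\lambda^2}{1+h}-1-\frac hv,
\qquad
T_2=\sum_{j\in B}\Big(\frac{\Cov(x_j,y)^2}{s_j^2v}-\lambda^2u_j^2\Big),
\end{equation}
and $\lambda$ may depend on the environment.
Take $\lambda=1+\kappa h$ with $\kappa=1/(20v)$.
Expanding,
\begin{equation*}
T_1=\frac h{1+h}\Big(\kappa(2-\kappa)h+\frac{H-h}v\Big)\ge\frac hv\,\kappa H=\frac{hH}{20v^2}.
\end{equation*}

For $T_2$, Eq.\eqref{eq:true}, Assumption~\ref{a5}(ii) and the Cauchy--Schwarz inequality give
\begin{equation*}
|\Cov(x_j,y)|\ge|\alpha_j|\big(v-H/5\big),\qquad
|\Cov(x_j,z)|\le|\alpha_j|\big(1+h+\sqrt{Hh}/5\big).
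\end{equation*}
Let $a_j=|\alpha_j|/s_j$ and $\theta=H/\sqrt v$.
We have $\sqrt v-1=H/(\sqrt v+1)\ge\theta/2$ and $\sqrt h/(1+h)\le\sqrt{H/v}$.
Also $(\lambda-1)(1+\theta/5)\le\kappa H\sqrt v=\theta/20$.
Therefore
\begin{equation*}
\frac{|\Cov(x_j,y)|}{s_j\sqrt v}\ge a_j\Big(1+\frac{3\theta}{10}\Big),
\qquad
\lambda|u_j|\le\lambda a_j\Big(1+\frac\theta5\Big)\le a_j\Big(1+\frac\theta4\Big).
\end{equation*}
The $j$th term of $T_2$ is thus at least $a_j^2\theta/10\ge a_j^2H/(20v^2)$, which proves the first claim.
The second follows from $w_e\ge C_N$ and $\lambda_lC_b^2\le H_e\le C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Proposition~\ref{prop:gap} gives $\Delta_I\ge c_0m^2$ for all $I\ne I_0$.
So Eq.\eqref{eq:criterion} holds, and Section~\ref{sec:S1} applies.
\end{proof}

\begin{remark}[Empty invariant set]
\label{rem:empty}
If $I_0=\emptyset$, then $h=H=0$ and $u_j=\alpha_j/s_j$.
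With $q=\|u\|^2$ and $\lambda=1/(1+q)$, Eq.\eqref{eq:T} gives $T_1+T_2=q^2/(1+q)$.
For $I\ne\emptyset$, some environment has $q\ge m^2/E$.
Hence Eq.\eqref{eq:criterion} holds whenever $m$ is bounded away from zero.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}(ii)}
\label{sec:S3}

For vanishing signals we need the error in $\hat\Delta_I$ to be small relative to $M_I$.
Let $X$, $Y$ and $\boldsymbol\varepsilon$ be the design, response and response noise stacked over environments.
Let $\hat\beta\in\mathbb R^p$ be the least squares estimate supported on $I_0$, and put
\begin{equation*}
\hat\Gamma=X^TX/N,\qquad\Gamma=\mathbb E\hat\Gamma,\qquad
\hat\psi=X^T(Y-X\hat\beta)/N,\qquad\psi=\mathbb E(X^T\boldsymbol\varepsilon)/N.
\end{equation*}
Both $\hat\psi$ and $\psi$ vanish on $I_0$, and $\psi_j=\sum_ew_e\alpha_j^{(e)}$ for $j\notin I_0$.

\paragraph{Step 1: coordinatewise errors.}
Fix a small $\delta>0$.
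We claim that, with probability at least $1-Cpe^{-c\delta^2Nm^2}$, the event $\Omega_\delta$ occurs and
\begin{equation}
\label{eq:coord}
|\hat\Sigma^{(e)}_{jy}-\Sigma^{(e)}_{jy}|+|\hat\beta_j-\beta_j|+|\hat\psi_j-\psi_j|\le C\delta m_j
\qquad\text{for all }j,e.
\end{equation}
For the first term, apply Eq.\eqref{eq:conc} to the pair $(x_j,y)$ with $\delta m$ in place of $\delta$.
For the others, condition on all the noises $\xi$.
This fixes $X_{I_0}$ and the projection $P$ onto its column space.
For $j\notin I_0$, it also fixes $W_j=X_j-D_j\boldsymbol\varepsilon$, where $D_j$ is diagonal with entries $\alpha_j^{(e)}$.
We have
\begin{equation*}
\hat\psi_j=\frac{\boldsymbol\varepsilon^TD_j\boldsymbol\varepsilon}N
-\frac{\boldsymbol\varepsilon^TD_jP\boldsymbol\varepsilon}N
+\frac{W_j^T(\Id-P)\boldsymbol\varepsilon}N.
\end{equation*}
On $\Omega_\delta$, the sample second moment of $\varepsilon=y-x^T\beta$ is within $C\delta$ of $1$ in each environment.
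Moreover $\|X_{I_0}^T\boldsymbol\varepsilon\|\le C\delta N$, so $\|P\boldsymbol\varepsilon\|\le C\delta\sqrt N$.
As $\|D_j\|\le Cm_j$, the first two terms together are within $C\delta m_j$ of $\psi_j$.
The third term and the coordinates of $\hat\beta-\beta$ are conditionally centered Gaussian, and on $\Omega_\delta$ their conditional variances are at most $C/N$.
Each exceeds $\delta m\sqrt N$ conditional standard deviations in absolute value with probability at most $2e^{-\delta^2Nm^2/2}$.
A union bound proves the claim.

\paragraph{Step 2: the sample gap.}
Work on the event of Step~1.
By Eq.\eqref{eq:basic} and~\eqref{eq:coord}, $|\hat g_j-g_j|\le C\delta m_j^2$ and $\|\hat\beta_A\|+\|\hat\psi_B\|\le C\sqrt{M_I}$.
Let $\hat\beta+d$ be the least squares estimate supported on $I$, so that $d_A=-\hat\beta_A$.
Comparing it with the vector obtained from $\hat\beta$ by setting the coordinates in $A$ to zero, we get
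\begin{equation*}
\hat r_I-\hat r_{I_0}=d^T\hat\Gamma d-2\hat\psi_B^Td_B\le C\|\hat\beta_A\|^2.
\end{equation*}
Since $\hat\Gamma\succeq c\Id$, this forces $\|d\|\le C\sqrt{M_I}$.
Let $d'$ be $d$ with its $A$-block replaced by $-\beta_A$.
Then $\beta+d'$ is supported on $I$, and $\|d'-d\|+\|\hat\psi_B-\psi_B\|\le C\delta\sqrt{M_I}$.
Hence
\begin{equation*}
r_I-r_{I_0}\le d'^T\Gamma d'-2\psi_B^Td_B\le\hat r_I-\hat r_{I_0}+C\delta M_I.
\end{equation*}
By Proposition~\ref{prop:gap}, we may fix $\delta$ so small that $\hat\Delta_I\ge\Delta_I-C\delta M_I\ge c_0M_I/2$ for all $I$.

\paragraph{Step 3: summation.}
We have $M_I\ge m^2|I\sd I_0|$ and $Nm^2\ge K\log N$.
For $K$ large, Lemma~\ref{lem:odds} therefore bounds the posterior odds of $I$ by $\exp(-c_0Nm^2|I\sd I_0|/8)$.
Summing over $I$,
\begin{equation*}
\frac1{\Pi(I_0\mid\D)}\le\big(1+e^{-c_0Nm^2/8}\big)^p.
\end{equation*}
Since $p\le N$, a large $K$ absorbs $p$ both here and in the probability bound of Step~1. \qed

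\section{Proof of Proposition~\ref{prop:counter}}
\label{sec:S4}

Choose $t\in(0,1/2)$ with $4t^2C_\zeta<1$.
Let $I_0=\{1\}$ and, for $e=1,2$,
\begin{equation*}
s_{1,e}^2=e,\qquad s_{2,e}^2=1,\qquad\beta_1=2t,\qquad
\alpha_2^{(e)}=a_e:=t+(-1)^et^2,\qquad\zeta_2^{(e)}=-2ta_e.
\end{equation*}
Then $x_2=a_e\varepsilon+\xi_2$ is independent of $x_1$, and $0<a_1<a_2<1$.
We have $\Cov^{(e)}(x)=\operatorname{diag}(e,1+a_e^2)$, $H_e=4t^2e\le2$ and $C_\zeta(\zeta_2^{(e)})^2<a_e^2$.
The signals are fixed and nonzero, so (a) holds.
By Eq.\eqref{eq:omega}, the sample forms of Assumptions~\ref{a1}(ii) and~\ref{a2} also hold outside an exponentially unlikely event.

For (b), each of the three other candidate sets has a feature that differs between the environments.
For $\emptyset$ it is $\Var(y)=1+4t^2e$.
For $\{1,2\}$ it is $\Var(y\mid x)=1/(1+a_e^2)$.
For $\{2\}$ it is the regression slope $a_e/(1+a_e^2)$.

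For (c), note that the $a_e$ have mean $t$ and mean square $t^2+t^4$, and that $\Cov^{(e)}(x_2,y)=a_e$.
With $u=t^2$,
\begin{equation*}
\Delta_{\{1,2\}}=g_2-(r_{\{1\}}-r_{\{1,2\}})\le\frac{u(1+u)}{1+4u}-\frac u{1+u+u^2}<0,
\end{equation*}
because $(1+u)(1+u+u^2)=1+2u+2u^2+u^3<1+4u$ for $0<u<1/4$.
By Lemma~\ref{lem:odds}, the odds of $\{1,2\}$ against $I_0$ grow exponentially in $N$ on $\Omega_\delta$ for small $\delta$.
Eq.\eqref{eq:omega} completes the proof. \qed

\begin{remark}[Identifiability conditions]
\citet[Proposition~1]{zhang2026} impose three heterogeneity conditions in order to make $I_0$ unique, which part (b) verifies directly.
Their first two conditions hold here because $\beta_1^2s_{1,e}^2$ and $a_e^2$ vary with $e$.
The third asks that a vector defined in their supplement vary with $e$.
We read this vector as the regression coefficient on a non-nested candidate set, here the slope on $x_2$.
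The example does not depend on special parameter values, since the gap stays negative under small perturbations.
\end{remark}

\begin{remark}[Vanishing total signal]
\label{rem:weak}
Consistency can fail without Assumption~\ref{a5}(i), even when the working model is correct.
Take $p=1$, $I_0=\{1\}$, two environments of equal size, $s_{1,e}^2=e$, $\beta_1^2=C_\beta\log N/N$ and $C_\tau>2C_\eta$.
Write $X_e,Y_e$ for the data vectors in environment $e$.
By the Cauchy--Schwarz inequality,
\begin{equation*}
N\hat\Delta_\emptyset\le\sum_e(X_e^TY_e)^2\Big(\frac1{\|X_e\|^2}-\frac1{s_{1,e}^2\|Y_e\|^2}\Big)
=O_P(N\log N)\,O_P(N^{-3/2})=o_P(1).
\end{equation*}
The determinants in the proof of Lemma~\ref{lem:odds} favor $\emptyset$ by a factor of order $N^{(C_\tau-2C_\eta)/2}$.
Hence $\Pi(I_0\mid\D)\to0$ in probability, for every $C_\beta$.
The underlying fact, that reversing a single edge has a gap of fourth order in its weight, appears in \citet{loh2014}.
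\end{remark}

\section{Necessity in Theorem~\ref{thm:exact}}
\label{sec:S5}

Suppose that $\min_{I\ne I_0}\Delta_I\le o(1)$ along a subsequence, and fix a small $\rho>0$.
Along a further subsequence we construct a set $I\ne I_0$, with $|I\sd I_0|$ bounded, and new covariance matrices for $(x_{I\cup I_0},y)$ with two properties.
They lie within Frobenius distance $\rho$ of the true ones.
The gap $\Delta_I'$ computed from them, with the same $s_{j,e}$, is at most a negative constant.

\paragraph{Case 1: $m\to0$ along a further subsequence.}
Choose $j$ with $m_j=m$ and let $I=I_0\sd\{j\}$.
Set $\beta_j$, or all $\alpha_j^{(e)}$ and $\zeta_j^{(e)}$, to zero.
This makes $x_j$ independent of $(x_{I_0\setminus\{j\}},y)$, with variance $s_{j,e}^2$.
Then, for a small constant $t>0$, give $x_j$ the opposite role.
\begin{itemize}
\item If $j\in I_0$, replace $x_j$ by $x_j+ty$ and put $q_e=t^2/s_{j,e}^2$.
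Then $r'_I=1$, $r'_{I_0}\ge\sum_ew_e/(1+q_e)$ and $g_j'\ge\sum_ew_eq_e$.
\item If $j\notin I_0$, replace $y$ by $y+tx_j$ and put $q_e=t^2s_{j,e}^2$.
Then $r'_I=1$, $r'_{I_0}=1+\sum_ew_eq_e$ and $g_j'\le\sum_ew_eq_e/(1+q_e)$.
\end{itemize}
Either way $\Delta_I'\le-\sum_ew_eq_e^2/(1+q_e)\le-ct^4$.
Only the rows and columns of $x_j$ and $y$ have changed, each by at most $C(m+t)$ in norm.
So it suffices to take $t$ to be a small multiple of $\rho$.

\paragraph{Case 2: $m$ is bounded away from zero.}
Now $p$ is bounded.
Pass to a subsequence on which $p$, $E$, $I_0$ and the minimizing set $I$ are constant, and the weights, variances and coefficients converge.
In the limit, $\Delta_I\le0$ and every $m_j>0$.
By continuity, it suffices to make the limiting gap negative by an arbitrarily small perturbation.

Suppose that $g_j>0$ for some $j\in A\cup B$.
Rescaling $x_j$ by the same factor in all environments moves $g_j$ in either direction and leaves the other terms of $\Delta_I$ unchanged, which is enough.
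Otherwise $A=\emptyset$, because $\beta_j\ne0$ implies $g_j>0$.
Choose $j\in B$ and an environment in which $\alpha_j^{(e)}\ne0$.
Rescale $x_j$ slightly in that environment alone, so that $\sum_ew_e\Cov^{(e)}(x_j,\varepsilon)\ne0$.
Every $g_k$ with $k\in B$ remains zero, while $r_I'<r_{I_0}'$.
Thus $\Delta_I'<0$.

\paragraph{Change of measure.}
The event $F=\{\Pi(I\mid\D)>\Pi(I_0\mid\D)\}$ depends only on the observations of $(x_{I\cup I_0},y)$, since the other factors cancel from the odds.
Let $\mathbb P$ be the true law of these observations, and $\mathbb Q$ their law under centered Gaussian sampling with the new covariance matrices.
For small $\rho$ the new eigenvalues are bounded above and below.
So Eq.\eqref{eq:omega} and Lemma~\ref{lem:odds} apply under $\mathbb Q$ and give $\mathbb Q(F)\to1$.

The divergence of $N(0,\Sigma')$ from $N(0,\Sigma)$ is $\frac12\sum_k(\mu_k-1-\log\mu_k)$, where the $\mu_k$ are the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$.
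Hence $\KL(\mathbb Q\,\|\,\mathbb P)\le C\rho^2N$.
The data processing inequality gives
\begin{equation*}
\mathbb Q(F)\log\frac1{\mathbb P(F)}\le\KL(\mathbb Q\,\|\,\mathbb P)+\log2,
\end{equation*}
so $\mathbb P(F)\ge e^{-2C\rho^2N}$ for large $N$ in the subsequence.
On $F$ we have $\Pi(I_0\mid\D)<1/2$, so Eq.\eqref{eq:claim} would give $\mathbb P(F)\le c_3e^{-c_4N}$ for large $N$.
These bounds are incompatible once $2C\rho^2<c_4$. \qed

\end{document}
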